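\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\cop}{\mathrm{cpld}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}

\title{Continuum-Armed Copeland Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dueling bandit problem is studied on a continuum of arms, with no utility function, convexity, transitivity or Condorcet winner. Regret is measured against the \emph{Copeland winner}. Zoghi, Karnin, Whiteson and de Rijke left this setting open in 2015. We determine its minimax regret exponent for every dimension $d$, smoothness $\beta>0$ and margin exponent $\alpha\in(0,1]$. The regret is
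\[
T^{\,1-\frac{\alpha\beta}{2\beta+\alpha\beta+d_*}+o(1)},
\qquad d_*=d+(\alpha\beta-1)_+\min\Big\{1,\frac{d}{\alpha\beta}\Big\}.
\]
The upper bound is attained by a new algorithm, {\bf Copeland Roulette (CR)}, which also adapts to easier instances. The number $d_*$ equals the dimension of the space of arms exactly when $\alpha\beta\le1$. Beyond that threshold it rises towards $2d$, the dimension of the space of pairs. This excess dimension occurs even when opponents are weighted uniformly, through the mechanism behind Whitney's counterexample to Sard's theorem at low smoothness.
\end{abstract}

\section{Introduction}

In the \emph{dueling bandit problem} \cite{yue12}, a learner repeatedly selects two options and is told only which one was preferred. Search and recommendation systems are evaluated in this way. The options are often not a short list but the settings of real parameters, such as the weights of a ranking function \cite{yue09}.

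Regret guarantees for such continuous problems typically rest on a hidden utility function. Its maximizer is a \emph{Condorcet winner}, an arm that loses to no other. The preferences of a population can be cyclic, however, and then no such arm need exist. For $K$ arms, Zoghi et al.\ \cite{zoghi15} showed that one can compete instead with the \emph{Copeland winner}, the arm with the most pairwise victories. They also showed that the cost can be nearly linear in $K$, although the winner is defined through all $K^2$ pairs. They expected cycles to matter even more with infinitely many arms, and asked for a solution of the continuous-armed Copeland problem that avoids convexity.

Discretizing and applying their bounds does not provide one. Those bounds depend on inverse gaps, and a continuous preference function has arbitrarily small gaps. They are also nearly linear only when the winner has few losses, whereas on a fine grid it may lose to a constant fraction of the arms.

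This paper solves the problem for $\beta$-H\"older preferences on $[0,1]^d$ under a margin condition with exponent $\alpha$, which limits how many opponents an arm nearly ties with. The answer can be read as a statement about linear versus quadratic cost. Cut the arm space into $K=h^{-d}$ cells, where $h$ is the resolution that the horizon calls for. The number of pairs of cells that must be examined at that resolution is, in the worst case, $h^{-d_*+o(1)}$:

\begin{center}
\begin{tabular}{lll}
\toprule
Regime & $d_*$ & Pairs examined\\
\midrule
$\alpha\beta\le1$ & $d$ & $K$\\
$1\le\alpha\beta\le d$ & $d+\alpha\beta-1$ & $K^{1+(\alpha\beta-1)/d}$\\
$\alpha\beta\ge d$ & $2d-d/(\alpha\beta)$ & $K^{2-1/(\alpha\beta)}$\\
\bottomrule
\end{tabular}
\end{center}

For Lipschitz preferences with $\alpha=1$, the minimax regret is $T^{(d+2)/(d+3)}$ up to logarithms.

The paper makes three contributions:
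\begin{enumerate}
\item We give an algorithm, {\bf Copeland Roulette}, and bound its regret on each instance by a geometric quantity, the \emph{tie number} (Theorem~\ref{thm:instance}).
\item We bound the tie number of every instance, which yields the exponent above (Theorem~\ref{thm:upper}). We also identify instances on which the same algorithm does better (Corollary~\ref{cor:easy}).
\item We prove matching lower bounds in all three regimes (Theorem~\ref{thm:lower}). When $\alpha\beta<d$ or $\alpha\beta\le1$, they hold with uniformly weighted opponents.
\end{enumerate}

\section{Problem Setting}

The arms form the cube $\cX=[0,1]^d$. A \emph{preference function} is a map $f:\cX^2\to[-1,1]$ with $f(x,y)=-f(y,x)$. In each of $T\ge2$ rounds the learner chooses a pair $(x_t,y_t)$. It observes a fresh outcome in $\{-1,1\}$ with mean $f(x_t,y_t)$. Arm $x$ \emph{beats} arm $y$ if $f(x,y)>0$.

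To count victories we need a probability measure $\mu$ on $\cX$. It is known to the learner, and the uniform measure is the basic example. The \emph{Copeland score} of $x$ is
\[
\cop(x)=\mu\{y: f(x,y)>0\}.
\]

\begin{definition}
The \emph{gap} of $x$ is $\Delta(x)=\sup_{x'}\cop(x')-\cop(x)$. The {\bf regret} is $R_T=\sum_{t\le T}(\Delta(x_t)+\Delta(y_t))$.
\end{definition}

This is the regret of \cite{zoghi15}, with $\mu$ in place of the normalized counting measure. Fix $\beta>0$, $\alpha\in(0,1]$ and $L,A\ge1$. The \emph{H\"older norm} of a function is the least number that bounds its partial derivatives of order less than $\beta$ and the $(\beta+1-\lceil\beta\rceil)$-H\"older constants of those of order $\lceil\beta\rceil-1$. An \emph{instance} is a pair $(\mu,f)$ that satisfies two conditions.
\begin{itemize}
\item[{\bf A1}] (Smoothness.) The H\"older norm of $f$ is at most $L$.
\item[{\bf A2}] (Margin.) $\mu\{y:|f(x,y)|\le\eta\}\le A\eta^\alpha$ for all $x\in\cX$ and $\eta>0$.
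\end{itemize}
Condition {\bf A2} is a quantitative version of the no-ties assumption of \cite{zoghi15}. If $f(x,y)$ and $f(x',y)$ differ in sign, then $|f(x,y)|\le|f(x,y)-f(x',y)|$. The two conditions therefore give
\begin{equation}\label{eq:cont}
|\cop(x)-\cop(x')|\lesssim |x-x'|^{\alpha\min\{\beta,1\}},
\end{equation}
so a Copeland winner exists.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\cO$ hide constants that depend only on $d,\alpha,\beta,L,A$. The learner knows these parameters and $T$. Throughout,
\[
\gamma=\alpha\beta,\qquad d_*=d+(\gamma-1)_+\min\{1,d/\gamma\},\qquad
\theta=1-\frac{\gamma}{2\beta+\gamma+d_*}.
\]

\section{Related Work}

For finitely many arms, the bounds of \cite{zoghi15} were followed by the asymptotically optimal algorithm of Komiyama et al.\ \cite{komiyama16} and by Double Thompson Sampling \cite{wu16}. The cost of identifying a Condorcet winner is studied in \cite{saad26}. All of these results depend on the gaps of a finite matrix.

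A second group of results allows a continuum of arms but assumes a hidden utility. The utility is concave in \cite{yue09,kumagai17} and lies in a kernel space in \cite{kayal25}. Preferential Bayesian optimization \cite{gonzalez17} uses a continuous Copeland score, again within a utility model. We know of no earlier upper or lower bound on Copeland regret for general continuous preferences.

With numerical rewards, regret is governed by covering numbers of near-optimal sets \cite{kleinberg08,bubeck11}, and the rate for H\"older rewards is $T^{(d+\beta)/(d+2\beta)}$ \cite{liu21}. Other notions of a winner include the von Neumann winner \cite{dudik15,ito25} and the Borda winner \cite{saha21}. The Borda score $\int f(x,y)\,d\mu(y)$ inherits the smoothness of $f$, and one duel estimates it without bias. Maximizing it is thus a $d$-dimensional problem at every smoothness. Our lower bound shows that this fails for the Copeland score.

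Several of our tools come from other fields. The margin condition is that of \cite{mammen99}. Refining local polynomial fits where the sign is uncertain is standard in active classification \cite{minsker12,locatelli17}. Our estimator combines that idea with multilevel estimation of nested probabilities \cite{giles19}, random pruning of trees \cite{knuth75} and sensitivity sampling \cite{langberg10}. The geometric upper bound follows Yomdin's method of polynomial approximation \cite{yomdin83}. The last of our hard instances is a quantitative form of the counterexamples of Whitney \cite{whitney35} and Grinberg \cite{grinberg85}.

\section{Method}

CR estimates the scores of all candidate arms from one shared set of duels. We describe the estimator first and then the bandit algorithm.

\subsection{The Roulette Estimator}

Partition $\cX^2$ into nested dyadic cubes. A cube $Q=R\times R'$ of depth $j$ has side $2^{-j}$, and we put $\eps_j=2^{-j\beta}$. To \emph{fit} $Q$, take a regular tensor grid in $Q$ with $\lceil\beta\rceil$ points per axis. Play each grid pair $\lceil c_1\eps_j^{-2}\ln T\rceil$ times, and interpolate the averages by a polynomial $\hat f_Q$. Each cube is fitted at most once and its fit is reused. With high probability,
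\begin{equation}\label{eq:fit}
\sup_Q|\hat f_Q-f|\le B\eps_j
\end{equation}
for a known constant $B\ge1$ (Appendix~\ref{app:background}). The fit \emph{decides} a pair $(x,y)\in Q$ if $|\hat f_Q(x,y)|>B\eps_j$. For $x\in R$, define
\begin{align*}
V_Q(x)&=\{y\in R':\text{no strict ancestor of $Q$ decides }(x,y)\},\\
w_Q(x)&=\mu\{y\in V_Q(x):\hat f_Q(x,y)>B\eps_j\}.
\end{align*}
For $x\notin R$, put $V_Q(x)=\varnothing$ and $w_Q(x)=0$. Thus $w_Q(x)$ is the mass of the victories of $x$ that are first established in $Q$.

Set $B'=2^{1+\beta}B$ and $v_j=A(B'\eps_j)^\alpha$. Under \eqref{eq:fit}, $v_j$ bounds the mass of opponents still undecided on reaching depth $j$. For a target accuracy $r$, let $J(r)$ be the least $j\ge1$ with $v_{j+1}\le r/2$.

Summing $w_Q(x)$ over the whole tree would give the score of $x$, but would use too many duels. Algorithm~\ref{alg:roulette} visits a random subtree instead. The chance of visiting a cube is proportional to the largest amount by which it could still change the score of a candidate. Both $s_Q$ and $v_j$ are nonincreasing down the tree, so the ratio in Line~5 is at most one.

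\begin{algorithm}[h]
\caption{Roulette$(\cA,r)$}\label{alg:roulette}
\begin{algorithmic}[1]
\REQUIRE A finite set $\cA$ of arms and an accuracy $r$.
\STATE Keep and fit the root, and set $q_{\rm root}=1$.
\FOR{$j=1,\ldots,J(r)$}
\FOR{each cube $Q$ of depth $j$ whose parent $Q^-$ was kept}
\STATE $s_Q\gets\max_{x\in\cA}\mu(V_Q(x))$ and $q_Q\gets\min\{1,\,16J(r)v_js_Q/r^2\}$.
\STATE Independently, with probability $q_Q/q_{Q^-}$, keep and fit $Q$.
\ENDFOR
\ENDFOR
\STATE Return the estimates $\sum_{Q\text{ kept}}w_Q(x)/q_Q$ for $x\in\cA$.
\end{algorithmic}
\end{algorithm}

\subsection{Copeland Roulette (CR)}

Algorithm~\ref{alg:cr} eliminates candidates in phases of increasing accuracy. A duel against a weak opponent can cost constant regret, so the algorithm stops exploring once a phase costs more than it could save. By \eqref{eq:cont}, a regular grid of size polynomial in $T$ suffices in Line~1. The constants $c_1$ and $c_2$ are chosen large enough in terms of the known parameters.

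\begin{algorithm}[h]
\caption{Copeland Roulette}\label{alg:cr}
\begin{algorithmic}[1]
\STATE $\cA\gets$ a grid fine enough to contain an arm of gap at most $1/T$.
\FOR{$r=1/2,1/4,\ldots$ as long as $r\ge1/T$}
\STATE Run Roulette$(\cA,r)$ a total of $\lceil c_2\ln T\rceil$ times, and let $\hat c(x)$ be the median estimate for $x$. Leave the loop at once if this phase is about to exceed $rT$ duels.
\STATE $\cA\gets\{x\in\cA:\hat c(x)\ge\max_{\cA}\hat c-2r\}$.
\ENDFOR
\STATE Play one arm of $\cA$ against itself in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We first bound the regret of CR on a given instance. We then compute the worst case of that bound and show that no algorithm has a better exponent.

\subsection{An Instance-Dependent Bound}

\begin{definition}\label{def:tie}
For dyadic $h$, the \emph{tie load} is
\[
S(h,r)=h^{-\gamma}\sum_{R\times R'\text{ of side }h}\ \ \sup_{x\in R,\ \Delta(x)\le9r}\mu\{y\in R':|f(x,y)|\le B'h^\beta\},
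\]
where an empty supremum is zero. The \emph{tie number} is $\cN(r)=1+\max_{1\le j\le J(r)}S(2^{-j},r)$.
\end{definition}

If one arm of $R$ attained the supremum for every $R'$, then {\bf A2} would give $S\lesssim h^{-d}$. The load can be larger because different arms of the same cell may tie with different opponents.

The following lemma is proved in Appendix~\ref{app:roulette}.

\begin{lemma}\label{lem:roulette}
Let $r\in[1/T,1/2]$, and fix fits that satisfy \eqref{eq:fit} for all cubes of depth at most $J(r)$. For each $x\in\cA$, Roulette$(\cA,r)$ returns an estimate within $r$ of $\cop(x)$ with probability at least $3/4$. If all arms of $\cA$ have gap at most $9r$, its expected number of duels is $\cO(r^{-2/\alpha}\cN(r)\ln^3T)$.
\end{lemma}

\begin{theorem}\label{thm:instance}
For every instance and every dyadic $\rho\in[1/T,1/2]$, CR satisfies
\[
\E R_T\ \lesssim\ \rho T+\ln^4T\sum_{\text{dyadic }r\in[\rho,1/2]}r^{-2/\alpha}\cN(r).
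\]
\end{theorem}

\begin{proof}
Draw the outcomes for all fits in advance and condition on them. With probability at least $1-1/T$ they all satisfy \eqref{eq:fit}. By Lemma~\ref{lem:roulette}, Hoeffding's inequality and a union bound, every median is then within $r$ of its score, except with probability $1/T$. The two failure events add $\cO(1)$ to the expected regret.

Outside these events the best grid arm is never eliminated. Every arm that enters phase $r$ therefore has gap at most $8r+1/T\le9r$. Let $n_r$ be the number of duels that phase $r$ would use without its cap.

Exploration takes at most $\sum_{r\ge\rho}n_r+\rho T$ rounds, each with regret at most $2$. If phase $r$ is abandoned, the remaining rounds cost at most $18rT$. This is at most $18n_r$ when $r\ge\rho$, and at most $18\rho T$ otherwise. If no phase is abandoned, they cost $\cO(1)$. Hence $R_T\lesssim\rho T+\sum_{r\ge\rho}n_r$. Lemma~\ref{lem:roulette} bounds the conditional expectation of $n_r$ whenever phase $r$ starts with gaps at most $9r$.
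\end{proof}

\subsection{The Worst Case}

The main geometric fact is that the near-ties of a smooth function cannot be spread arbitrarily. Where the function is not small, they lie close to a hypersurface. The region where it is small has little mass, by {\bf A2}. Appendix~\ref{app:geometry} applies this alternative at every scale to prove the following.

\begin{proposition}\label{prop:geometry}
For every $\delta>0$ there is a constant $C_\delta$ such that every instance has $S(h,r)\le C_\delta h^{-d_*-\delta}$. If $\beta\le1$, then $S(h,r)$ is at most a constant times the number of dyadic cubes of side $h$ in $\cX$ that meet $\{\Delta\le9r\}$.
\end{proposition}

\begin{theorem}\label{thm:upper}
For every $\delta>0$ there is a constant $C'_\delta$ such that CR has $\E R_T\le C'_\delta T^{\theta+\delta}$ on every instance. If $\beta\le1$, then $\E R_T\lesssim T^\theta\ln^4T$.
\end{theorem}

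\begin{proof}
We have $2^{-J(r)}\asymp r^{1/\gamma}$, so $\cN(r)\lesssim C_\delta r^{-(d_*+\delta)/\gamma}$. Theorem~\ref{thm:instance} gives
\[
\E R_T\lesssim\rho T+C_\delta\,\rho^{-(2\beta+d_*+\delta)/\gamma}\ln^4T.
\]
Take $\rho\asymp T^{-\gamma/(2\beta+\gamma+d_*)}$ and adjust $\delta$. For $\beta\le1$ we have $d_*=d$, and the second part of the proposition allows $\delta=0$.
\end{proof}

CR improves on this bound for two natural kinds of instances, without being told that it faces one. Let $L_C=1-\max_x\cop(x)$ be the mass of arms that beat a Copeland winner. The first case below is the analogue of the dependence on the winner's losses in \cite{zoghi15}. The proof is in Appendix~\ref{app:geometry}.

\begin{corollary}\label{cor:easy}
Let $\mu$ be uniform.
\begin{enumerate}
\item If $\beta\le1$, then $\cN(r)\lesssim(L_C+r)r^{-d/\gamma}$. In particular, if $\alpha=\beta=1$ and a Condorcet winner exists, then $\E R_T\lesssim T^{(d+1)/(d+2)}\ln^4T$.
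\item Suppose that $\beta>1$, $\alpha=1$, and $|\nabla_yf|\ge c_0$ wherever $|f|\le c_0$. Then $\E R_T\lesssim T^{1-\beta/(3\beta+d)}\ln^4T$, with a constant that also depends on $c_0>0$.
\end{enumerate}
\end{corollary}

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $L$ and $A$ exceed constants that depend only on $d,\alpha,\beta$. For all large $T$, every algorithm has $\E R_T\gtrsim T^\theta$ on some instance. If $\gamma\le1$ or $\gamma<d$, the measure $\mu$ of that instance can be taken uniform.
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax regret is $T^{\theta+o(1)}$.

All our hard instances perturb a continuous game of rock--paper--scissors. Give each arm a \emph{phase} $\xi(x)\in\mathbb R$ and set
\begin{equation}\label{eq:base}
f_0(x,y)=\psi\big(\sin\pi(\xi(x)-\xi(y))\big),
\end{equation}
where $\psi$ is odd and maps $(0,1]$ into $(0,1/2]$. The law of $\xi$ modulo $2$ under $\mu$ will be atomless. It will be the sum of a measure invariant under a shift by $1$ and a measure of mass $\gtrsim1$ on $[0.5,0.7]$.

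Every arm beats exactly half of the first part. Arms with phase in $[0.8,1.4]$ also beat all of the second part, so they are Copeland winners. Arms with phase in $[1.8,2.4]$ beat none of it. They have gap $\gtrsim1$, and we call them \emph{weak}.

\begin{definition}\label{def:needles}
A family of $M$ \emph{needles} of height $\eps\le1/4$ consists of functions
\[
f_i(x,y)=f_0(x,y)+\eps\big(\phi_i(x)\chi_i(y)-\phi_i(y)\chi_i(x)\big),\qquad i=1,\ldots,M.
\]
Here $\phi_i,\chi_i:\cX\to[0,1]$ are supported on Copeland winners of $f_0$ and on weak arms, respectively. We require:
\begin{itemize}
\item[{\bf N1}] The sets $\{\phi_i>0\}\times\{\chi_i>0\}$ are disjoint.
\item[{\bf N2}] Passing from $f_0$ to $f_i$ raises the score of some Copeland winner $x_i$ by $\gtrsim\eps^\alpha$.
\item[{\bf N3}] Each arm has its score raised by only $\cO(1)$ of the $f_i$.
\item[{\bf N4}] Each of $f_0,\ldots,f_M$ satisfies {\bf A1} and {\bf A2}.
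\end{itemize}
\end{definition}

Appendix~\ref{app:needles} builds such families, with constants that do not depend on $\eps$.

\begin{proposition}\label{prop:needles}
Let $L$ and $A$ be large enough in terms of $d,\alpha,\beta$. For all small $\eps$ in a geometric sequence, there is a family of $M\gtrsim\eps^{-d_*/\beta}$ needles of height $\eps$. If $\gamma\le1$ or $\gamma<d$, there is one with uniform $\mu$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\E_i$ for expectation under $f_i$. Let $n_i$ count the duels between $\{\phi_i>0\}$ and $\{\chi_i>0\}$. Each such duel involves a weak arm, so {\bf N1} gives $\sum_i\E_0n_i\lesssim\E_0R_T$. Let $Z_i$ be the fraction of the $2T$ played arms whose score is raised by $f_i$. By {\bf N3}, $\sum_iZ_i\lesssim1$. When $M$ is large, Markov's inequality yields an index $i$ with
\[
\E_0n_i\lesssim\E_0R_T/M\qquad\text{and}\qquad\E_0Z_i\le1/4.
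\]
All outcome means lie in $[-3/4,3/4]$. By the chain rule, the Kullback--Leibler divergence between the histories under $f_0$ and $f_i$ is $\cO(\eps^2\E_0n_i)$. So either $\E_0R_T\gtrsim M/\eps^2$, or Pinsker's inequality gives $\E_iZ_i\le1/2$.

By {\bf N2}, every arm whose score is not raised has gap $\gtrsim\eps^\alpha$ under $f_i$. In the second case, therefore, $\E_iR_T\gtrsim T\eps^\alpha$. For $\eps\asymp T^{-\beta/(2\beta+\gamma+d_*)}$, both alternatives give regret $\gtrsim T^\theta$.
\end{proof}

\section{Conclusion}

A Copeland winner can be learned on a continuum of arms from smoothness and a margin condition alone. We gave an algorithm for this problem and showed that its regret exponent is optimal for every $d$, $\beta$ and $\alpha\le1$. The cost scales with the space of arms when $\alpha\beta\le1$. Otherwise it scales with a dimension strictly between those of arms and of pairs.

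Several questions remain. For $\alpha\beta\ge d$ with $\alpha\beta>1$, our hard instances use a nonuniform $\mu$, and we have not determined the exponent for the uniform measure there. For $\beta>1$, a factor $T^{o(1)}$ separates the two bounds. CR also needs the smoothness and margin parameters, and we have counted its duels but not its arithmetic. Finally, it would be useful to know whether the tie number gives a lower bound on individual instances.

\appendix

\section{Background Material}\label{app:background}

\noindent{\bf Tubes around algebraic sets} \cite{wongkew93}. Let $P$ be a nonzero real polynomial of degree at most $k$ in $n$ variables. The points of $[0,1]^n$ within distance $t$ of $\{P=0\}$ have volume at most $C(n,k)\,t$.

\medskip\noindent{\bf H\"older functions.} By Taylor's theorem there is a constant $L_1$ with the following property. On a cube of side $H\le1$ in dimension $d$ or $2d$, a function of H\"older norm at most $L$ is within $L_1H^\beta$ of a polynomial of degree less than $\beta$.

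Bounded H\"older norm is preserved by products, by composition with a fixed smooth map, and by the rescaling $G\mapsto h^\beta G(\cdot/h)$ for $h\le1$. We say that $G$ \emph{has scale $h$} if $G(h\,\cdot)$ has H\"older norm $\cO(1)$. If $\phi$ and $\chi$ have scale $h$, then $h^\beta\phi(x)\chi(y)$ has H\"older norm $\cO(1)$.

\medskip\noindent{\bf Accuracy of the fits.} The number of cubes of depth at most $J(1/T)$ is polynomial in $T$. For large $c_1$, Hoeffding's inequality shows that, with probability at least $1-1/T$, every grid average at every such depth $j$ is within $\eps_j$ of its mean. Tensor interpolation reproduces the Taylor polynomial, and its operator norm $\Lambda$ in the supremum norm does not depend on the cube. Thus \eqref{eq:fit} holds with $B=(1+\Lambda)L_1+\Lambda$.

\section{Proof of Lemma~\ref{lem:roulette}}\label{app:roulette}

Write $J=J(r)$. Once the fits are fixed, all the numbers $q_Q$ are deterministic, and $Q$ is kept with probability $q_Q$. Fix $x\in\cA$. If $Q=R\times R'$ has depth $j\ge1$, then \eqref{eq:fit} for its parent gives
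\begin{equation}\label{eq:V}
V_Q(x)\subseteq\{y\in R':|f(x,y)|\le B'\eps_j\}.
\end{equation}
By {\bf A2}, the masses $\mu(V_Q(x))$ at depth $j$ sum to at most $v_j$.

\medskip\noindent{\bf Bias.} Every decided sign is correct. The opponents left undecided after depth $J$ have mass at most $v_{J+1}\le r/2$. So $\sum_Qw_Q(x)$, summed over depths at most $J$, is within $r/2$ of $\cop(x)$.

\medskip\noindent{\bf Variance.} Let $W_Q$ be the sum of $w_{Q'}(x)$ over $Q$ and its descendants $Q'$ of depth at most $J$. These terms measure disjoint subsets of $V_Q(x)$, so $W_Q\le\mu(V_Q(x))\le s_Q$. In particular, cubes with $q_Q=0$ can be ignored. Put
\[
Y_j=\sum_{\substack{Q\text{ kept}\\ \text{depth}<j}}\frac{w_Q(x)}{q_Q}+\sum_{\substack{Q\text{ kept}\\ \text{depth}=j}}\frac{W_Q}{q_Q}.
\]
Then $Y_0=\sum_Qw_Q(x)$, the returned estimate is $Y_J$, and
\[
Y_j-Y_{j-1}=\sum_{\substack{Q\text{ of depth }j\\ Q^-\text{ kept}}}W_Q\Big(\frac{\mathbf 1\{Q\text{ kept}\}}{q_Q}-\frac1{q_{Q^-}}\Big).
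\]
Given the earlier depths, these summands are independent and centered. They vanish when $q_Q=1$. Hence
\[
\E(Y_j-Y_{j-1})^2\le\sum_{\substack{Q\text{ of depth }j\\0<q_Q<1}}\frac{W_Q^2}{q_Q}
\le\frac{r^2}{16Jv_j}\sum_{Q\text{ of depth }j}W_Q\le\frac{r^2}{16J}.
\]
Martingale increments are orthogonal, so $Y_J$ has variance at most $r^2/16$. Chebyshev's inequality gives $|Y_J-Y_0|\le r/2$ with probability at least $3/4$.

\medskip\noindent{\bf Cost.} Suppose that all arms of $\cA$ have gap at most $9r$. By \eqref{eq:V}, the numbers $s_Q$ at depth $j$ sum to at most $\eps_j^\alpha S(2^{-j},r)$. A fit at that depth takes $\cO(\eps_j^{-2}\ln T)$ duels. The expected total is therefore at most a constant times
\[
\ln T+\frac{J\ln T}{r^2}\sum_{j=1}^J\eps_j^{2\alpha-2}S(2^{-j},r).
\]
Since $\alpha\le1$ and $\eps_j\gtrsim r^{1/\alpha}$, we have $r^{-2}\eps_j^{2\alpha-2}\lesssim r^{-2/\alpha}$. Finally, $J\lesssim\ln T$. \qed

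\section{Proofs of Proposition~\ref{prop:geometry} and Corollary~\ref{cor:easy}}\label{app:geometry}

Fix a dyadic $\lambda<1$. Let $m$ be the least integer with $\lambda^m\le h$, and put $H_i=\max\{\lambda^i,h\}$ for $0\le i\le m$. Let $g$ have H\"older norm at most $L$ on $[0,1]^n$, where $n\in\{d,2d\}$. We call a dyadic cube of side $H_i$
\begin{itemize}
\item \emph{active} for $g$ if $|g|\le B'h^\beta$ at some point of it;
\item \emph{flat} for $g$ if $i=0$, or if $|g|\le(B'+2L_1)H_{i-1}^\beta$ throughout it.
\end{itemize}

\begin{lemma}\label{lem:thin}
There is a constant $C_0\ge1$, independent of $\lambda$, with the following property. Inside any cube of side $H_i$, consider the active cubes of side $h$ that lie in no flat cube of side $H_{i+1},\ldots,H_m$. They fill at most a fraction $C_0^mh/H_i$ of its volume.
\end{lemma}

\begin{proof}
Take a cube of side $H_{l-1}$, let $P$ be the Taylor polynomial of $g$ on it, and put $t=(B'+L_1)H_{l-1}^\beta$. An active subcube of side $H_l$ contains a point with $|P|\le t$. If it is not flat, it also contains a point with $|P|>t$. It then meets the zero set of the nonzero polynomial $P^2-t^2$. By the tube bound, such subcubes fill at most a fraction $C_0H_l/H_{l-1}$ of the larger cube. Ancestors of active cubes are active, so we may multiply these fractions over $l=i+1,\ldots,m$.
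\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
An opponent $y$ is counted in the term $R\times R'$ of $S(h,r)$ only if $R$ is active for $f(\cdot,y)$. Define the \emph{index} of such a pair $(R,y)$ as the largest $i$ for which the cube of side $H_i$ containing $R$ is flat for $f(\cdot,y)$. Let $S_i$ be defined like $S(h,r)$, but counting only pairs of index $i$. Then $S(h,r)\le\sum_{i=0}^mS_i$. Write $z=H_i/h\in[1,1/h]$. We bound $S_i$ in two ways.

\emph{Counting mass.} For fixed $y$, let $F_i(y)$ be the total volume of the cubes of side $H_i$ that are flat for $f(\cdot,y)$. Fubini's theorem and {\bf A2} give $\int F_i\,d\mu\lesssim(H_i/\lambda)^\gamma$. This also holds for $i=0$, where $F_0=1$. By Lemma~\ref{lem:thin} in dimension $d$, at most $C_0^mz^{-1}h^{-d}F_i(y)$ cubes $R$ have index $i$ with $y$. Integrating over $y$ gives
\[
S_i\lesssim h^{-\gamma}\cdot C_0^mz^{-1}h^{-d}(H_i/\lambda)^\gamma=\lambda^{-\gamma}C_0^mh^{-d}z^{\gamma-1}.
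\]

\emph{Counting cubes.} Suppose that $(R,y)$ has index $i$ and $y\in R'$. Then $R\times R'$ is active for $f$. It lies in no flat cube of side $H_l$ with $l>i$, because the section of such a cube at $y$ would be flat for $f(\cdot,y)$. By Lemma~\ref{lem:thin} in dimension $2d$, at most $C_0^mz^{-1}h^{-2d}$ cubes $R\times R'$ contribute to $S_i$. By {\bf A2}, each contributes $\cO(1)$.

Combining the two bounds,
\[
S_i\lesssim\lambda^{-\gamma}C_0^m\,h^{-d}\min\{z^{\gamma-1},\,h^{-d}/z\}.
\]
If $\gamma\le1$, the minimum is at most $1$. If $\gamma>1$, it is at most $h^{-(\gamma-1)}$. It is then also at most the geometric mean of its two arguments with weights $1/\gamma$ and $1-1/\gamma$, which equals $h^{-d(\gamma-1)/\gamma}$. In every case,
\[
S(h,r)\lesssim(m+1)\lambda^{-\gamma}C_0^m\,h^{-d_*}.
\]
Since $m\le1+\ln(1/h)/\ln(1/\lambda)$, choosing $\lambda$ with $C_0\le\lambda^{-\delta/2}$ proves the first claim.

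Now let $\beta\le1$, and fix a point $x_R$ in each cube $R$. Every $y$ counted with $R$ has $|f(x_R,y)|\lesssim h^\beta$. By {\bf A2}, the terms with a given $R$ contribute $\cO(1)$ in total. They vanish unless $R$ meets $\{\Delta\le9r\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:easy}]
For the first part we use the continuous form of a counting argument from \cite{zoghi15}. Let $D$ be the set of arms with $1-\cop(x)\le\ell$. Ties have measure zero, so the pairs in $D^2$ in which the first arm loses have measure $\mu(D)^2/2$. This is at most $\ell\mu(D)$, and so $\mu(D)\le2\ell$.

Take $h=2^{-J(r)}\asymp r^{1/\gamma}$. By \eqref{eq:cont}, a cube of side $h$ that meets $\{\Delta\le9r\}$ lies in $D$ for $\ell=L_C+\cO(r)$. There are $\cO((L_C+r)h^{-d})$ such cubes, and there are no more at any coarser scale. Proposition~\ref{prop:geometry} gives the bound on $\cN(r)$. When $L_C=0$ and $\alpha=\beta=1$, apply Theorem~\ref{thm:instance} with $\rho\asymp T^{-1/(d+2)}$.

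For the second part, $|f|\lesssim h$ throughout each cube that contributes to $S(h,r)$. By {\bf A2} there are $\cO(h^{1-2d})$ such cubes. For $h$ below a constant, some partial derivative in $y$ is bounded away from zero on each of them, so its near-tie mass is $\cO(h^{d-1+\beta})$. Hence $S(h,r)\lesssim h^{-d}$, a bound that is trivial for larger $h$. Apply Theorem~\ref{thm:instance} with $\rho\asymp T^{-\beta/(3\beta+d)}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:needles}}\label{app:needles}

In this appendix, implied constants depend only on $d,\alpha,\beta$. We use the bump
\[
\phi(z)=(1-|z|^\beta)_+^{\lceil\beta\rceil+1},
\]
which has finite H\"older norm on each $\mathbb R^n$. In every construction $h\asymp\eps^{1/\beta}$, and $\phi_i$ is this bump rescaled to a ball of radius $\asymp h$ around $x_i$. The functions $\chi_i$ will also have scale $h$. Condition {\bf A1} for $f_i$ then follows from {\bf A1} for $f_0$.

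Two of the constructions take $\psi(z)=z/2$ and a phase $\xi$ of bounded H\"older norm that satisfies
\begin{equation}\label{eq:spread}
\mu\{\xi\in I\}\lesssim|I|^\alpha\quad\text{for every interval }I.
\end{equation}
The sine has slope bounded away from zero where its absolute value is at most $3/4$. So \eqref{eq:spread} implies
\begin{equation}\label{eq:shift}
\mu\{y:|f_0(x,y)+c|\le\eta\}\lesssim\eta^\alpha\quad\text{for all $x$, all $\eta>0$ and all }|c|\le1/4.
\end{equation}

\subsection{A Construction for All Parameters}

Let $h$ be small and put $\eps=h^\beta$. Set $z=1$ if $\gamma\le1$, and $z=h^{-\min\{1,d/\gamma\}}$ otherwise. This is the value of $z$ that maximizes the bound in Appendix~\ref{app:geometry}. Put
\[
H=hz\le1,\qquad a=H^\beta,\qquad n=\lceil z^\gamma\rceil .
\]
Then $n\le2h^{-d}$, $n\le2z^\beta$ and $n\eps^\alpha\le2a^\alpha$.

\medskip\noindent{\bf The phase.} Take $\psi(z')=z'/2$. The phase depends only on the first coordinate $t$ of the arm:
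\[
\xi=\begin{cases}
10t, & t\in[0,0.2],\\
1+\frac a{10}\sin(100t/H), & t\in[0.4,0.6],\\
2+\frac a{10}(t-0.85), & t\in[0.8,1].
\end{cases}
\]
Join the three formulas by a fixed smooth partition of unity. Then $\xi$ has bounded H\"older norm.

\medskip\noindent{\bf The measure.} For $0\le j<n$, let $\sigma_j$ be a segment parallel to the first axis that starts at $t=0.85+j/(10n)$ and has length $z^{-\beta}/40\le1/(20n)$. As $j$ increases, let its other coordinates cycle through an $h$-separated grid of $\asymp h^{1-d}$ points. Two segments with the same grid point are at distance $\gtrsim h^{1-d}/n\gtrsim h$. So all the segments are at mutual distance $\gtrsim h$. The phases on $\sigma_j$ fill the interval
\[
2+\frac{aj}{100n}+\Big[0,\frac{\eps}{400}\Big],
\]
and consecutive intervals start $a/(100n)\gtrsim\eps$ apart.

Let $\mu$ spread mass $\eps^\alpha/8$ uniformly over each segment. This uses total mass at most $1/4$. In the zone $t\le0.2$, place a copy of this mass with all phases lowered by $1$. Place the remaining mass in the same zone, with phases uniform on $[0.5,0.7]$. The law of $\xi$ now has the form required in Section~\ref{sec:lower}.

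Consider an interval of phases of length $\eta$. If $\eta\le\eps$, the segments give it mass $\cO(\eps^\alpha\eta/\eps)$. If $\eps\le\eta\le a$, they give it $\cO(\eps^\alpha+a^\alpha\eta/a)$. If $\eta\ge a$, they give it $\cO(a^\alpha)$. Each bound is $\cO(\eta^\alpha)$. The same holds for the copy and for the uniform part, which proves \eqref{eq:spread}.

\medskip\noindent{\bf The needles.} Choose cutoffs of scale $h$ with disjoint supports in the zone $t\ge0.8$, the $j$th being equal to $1$ on $\sigma_j$. Pair the $j$th cutoff with centers $x_i$ that have $t\in[0.42,0.58]$ and phase
\[
\xi(x_i)=1+\frac{aj}{100n}+\frac{\eps}{400}.
\]
Take one value of $t$ in each full period of the sine, at the same position in each period. Let the other coordinates range over an $h$-separated grid. For fixed $j$, the balls of radius $h/40$ around these centers are disjoint, so {\bf N1} holds. The number of needles is
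\[
M\asymp n\,H^{-1}h^{1-d}\asymp z^{\gamma-1}h^{-d}=h^{-d_*}.
\]

For $y\in\sigma_j$ we have $-\eps<f_0(x_i,y)\le0$. Thus $x_i$ gains the whole segment under $f_i$, which proves {\bf N2}. An arm whose score rises must lie in the ball and have phase within $\cO(\eps)$ of $\xi(x_i)$. A given arm meets the phase condition for $\cO(1)$ values of $j$, and lies in at most one ball for each. This proves {\bf N3}.

On the support of $\mu$, the function $f_i(x,\cdot)$ differs from $f_0(x,\cdot)$ only by a constant on $\sigma_j$. So \eqref{eq:shift} gives {\bf A2}, and {\bf N4} holds.

\subsection{The Uniform Measure when $\gamma\le1$}

In this subsection and the next, the arms form the box
\[
\Omega=[3/4,\ 11/4+\delta_0]\times[0,1/2]^{d-1}
\]
with its uniform measure, where $\delta_0$ is a small positive constant. Rescaling $\Omega$ to $\cX$ changes only constants. The phase will increase by $1$ when the first coordinate $y_1$ does, and will lie in $[0.5,0.7]$ on the slab $y_1\le3/4+\delta_0$. The rest of $\Omega$ consists of two full periods, so the law of $\xi$ has the required form.

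Here we take $\xi(y)=y_1-1/4$. Choose an odd $\psi$ that is smooth and positive on $(0,\infty)$, is constant on $[1,2]$, and satisfies $\psi(4s)=4^{1/\alpha}\psi(s)$. Scale it so that $|\psi|\le1/2$ on $[-1,1]$. Then $|\psi(s)|\asymp|s|^{1/\alpha}$, which gives {\bf A2} for $f_0$. Also $|\psi^{(l)}(s)|\lesssim|s|^{1/\alpha-l}$ for $l\le\lceil\beta\rceil$. Since $\beta\le1/\alpha$, this gives {\bf A1}.

Let $r=4^{-k}$ be small, and put $\eps=2\psi(r)\asymp r^{1/\alpha}$. Since $\gamma\le1$, we can choose $h\asymp\eps^{1/\beta}$ with $h\le r/20$. Pack $M\asymp h^{-d}$ disjoint balls of radius $h$ into $\{0.9\le\xi\le1.1\}$, with centers $x_i$. Using the one-dimensional bump, set
\[
\chi_i(y)=\phi\Big(\frac{20}{r}\big(\xi(y)-\xi(x_i)-1+r/2\big)\Big).
\]
Take $x$ in the ball and $y$ in the strip $\{\chi_i>0\}$. Then $\xi(x)+1-\xi(y)\in[0.4r,0.6r]$, so the sine in \eqref{eq:base} lies in $[-2r,-r]$. On these pairs,
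\[
f_0(x,y)=-\eps/2,\qquad f_i(x,y)=\eps\big(\phi_i(x)\chi_i(y)-1/2\big).
\]
The center gains mass $\gtrsim r\asymp\eps^\alpha$, and only arms of the ball can gain. This proves {\bf N1}--{\bf N3}.

For {\bf A2}, fix one arm. The opponents against which its preferences have changed lie in the strip or in the ball, and both have measure $\cO(r)$. This settles the case $\eta>\eps/4$.

If $\eta\le\eps/4$, then $|f_i|\le\eta$ forces both bump factors to be at least $1/4$. It also confines the opponent's factor to an interval $I\subseteq[1/4,1]$ of length at most $8\eta/\eps$. By the formula for $\phi$, the set $\phi^{-1}(I)\subset\mathbb R^n$ has volume $\cO(|I|^{\min\{1,n/\beta\}})$. This is $\cO(|I|^\alpha)$, because $\alpha\le1$ and $\gamma\le1$. These opponents therefore have measure $\cO(r(\eta/\eps)^\alpha)=\cO(\eta^\alpha)$, which proves {\bf N4}.

\subsection{The Uniform Measure when $1<\gamma<d$}

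Now $d\ge2$ and $\beta>1$, and we take $\psi(s)=s/2$. We need a smooth phase that is nearly constant on each of many small cubes but separates their values.

\medskip\noindent{\bf A staircase.} The level-$0$ interval is $[0,1/2]$. The level-$0$ gap is $(1/2,1)$, of length $g_0=1/2$. For $k\ge1$, remove from each level-$(k-1)$ interval a central gap of length $g_k=2^{-k}/(4k^2)$. This leaves $2^k$ level-$k$ intervals of length $\asymp2^{-k}$. Extend the pattern with period $1$. Put
\[
\tau=2^{-d/\alpha}\le2^{-d},\qquad a_k=\tau^k/100,\qquad b_0=1-a_0,\qquad b_k=a_{k-1}-2a_k\quad(k\ge1).
\]
Note that $b_k\ge2a_k$, $b_k\asymp a_k$ and $a_k^\alpha\asymp2^{-dk}$.

Let $\omega$ be the probability density on $[0,1]$ proportional to $(s(1-s))^{\beta-1}$. On each level-$k$ gap, let $u'$ be $\omega$ rescaled to that gap, with integral $b_k$. Let $u'=0$ elsewhere, and put $u(t)=\int_0^tu'$. Then $u$ rises by $a_k$ across each level-$k$ interval, and $u(t+1)=u(t)+1$.

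The level-$k$ gaps are disjoint, and together they contribute $\cO(b_k/g_k^\beta)$ to the H\"older norm of $u$ on a bounded interval. These contributions are summable, because $d/\alpha>\beta$. Define
\[
\xi(y)=\sum_{l=1}^d2^{1-l}u(y_l).
\]
Since $u(3/4)=0.505$, the phases on the slab lie in $[0.5,0.7]$ when $\delta_0$ is small.

A \emph{level-$k$ cube} is a product of level-$k$ intervals. Up to an integer, the value of $\xi$ at its lowest corner is
\[
a_0(1-\tau)2^{1-d}\sum_{j=1}^k\tau^{j-1}e_j,
\]
where $e_j\in\{0,\ldots,2^d-1\}$ encodes in binary the $d$ left-or-right choices made at level $j$. Since $1/\tau\ge2^d$, different strings $(e_j)$ give sums that differ by at least $\tau^{k-1}$. Therefore
\begin{equation}\label{eq:sep}
\text{the corner values of distinct level-$k$ cubes in $\Omega$ differ by $\gtrsim a_k$.}
\end{equation}

\begin{lemma}
This phase satisfies \eqref{eq:spread}.
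\end{lemma}

\begin{proof}
For $k\ge1$, enlarge each level-$k$ interval on both sides until $u$ has changed by a further $a_k$. Each added piece lies in one half of a gap of some level $j\le k$. Its length is
\[
\lesssim g_j(a_k/b_j)^{1/\beta}\lesssim g_j\tau^{(k-j)/\beta}\lesssim g_k,
\]
because $\tau^{1/\beta}<1/2$. Let $U_k$ be the union of the enlarged intervals. In every gap, $u'$ increases towards the middle. Outside $U_k$ it is therefore at least its average over an added piece, so $u'\gtrsim a_k/g_k$ there.

Let $I$ have length $\eta\le a_1$, since longer intervals are trivial. Let $m$ be the largest index with $a_m\ge\eta$. An enlarged level-$k$ cube has sides $\cO(2^{-k})$, and on it $\xi$ stays within $\cO(a_k)$ of the corner value. By \eqref{eq:sep}, for each $k\le m$ only $\cO(1)$ enlarged level-$k$ cubes meet $\{\xi\in I\}$. In particular, the part of $\{\xi\in I\}$ inside $U_m^d$ has measure $\cO(2^{-dm})=\cO(\eta^\alpha)$.

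Classify every other point of $\{\xi\in I\}$ by the first $k\le m$ for which it lies outside $U_k^d$. The points of class $k$ lie in $\cO(1)$ enlarged cubes of level $k-1$, or simply in $\Omega$ when $k=1$. At each of them, some partial derivative of $\xi$ is $\gtrsim a_k/g_k$. The function $\xi$ is increasing in every coordinate, so Fubini's theorem bounds the measure of the class by a constant times
\[
2^{-k(d-1)}\frac{\eta\,g_k}{a_k}\asymp\frac{\eta\,a_k^{\alpha-1}}{k^2}\le\frac{\eta^\alpha}{k^2}.
\]
Summing over $k$ completes the proof.
\end{proof}

\noindent{\bf The needles.} Fix a large $k$. Put $\eps=\kappa a_k$ for a small constant $\kappa$ chosen below, and let $h=\eps^{1/\beta}$. Then $h\lesssim g_k$.

Select the level-$k$ intervals that lie in the leftmost level-$2$ interval of $[0,1/2]$ and are the right child of a left child. Each has a level-$k$ gap on its left and a level-$(k-1)$ gap on its right. Give it a smooth cutoff that rises from $0$ to $1$ in the middle third of the left gap and falls to $0$ in the middle third of the right gap.

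For selected intervals $I_1,\ldots,I_d$, put $P=(2+I_1)\times I_2\times\cdots\times I_d$, and let $\chi_P$ be the product of the corresponding cutoffs. There are $\asymp2^{dk}\asymp\eps^{-\alpha}$ such cubes. The functions $\chi_P$ have scale $h$ and disjoint supports. The corner value of $P$ is $2+w_P$ with $0\le w_P\le2a_2\le a_0/8$. On the support of $\chi_P$ we have $\xi=2+w_P+\cO(a_k)$.

To choose the centers paired with $P$, let the last $d-1$ coordinates range over a $3h$-separated grid in $[1/4,1/2]^{d-1}$. They contribute between $a_0/4$ and $a_0$ to the phase. Choose the first coordinate $t$ so that
\[
\xi(x_i)=1+w_P+\eps/4.
\]
Then $u(t)\in[1-a_0,\,1-a_0/10]$, so $t$ lies in a fixed compact subset of $(3/4,1)$. Consequently $\partial_1\xi\gtrsim1$ on the ball of radius $h$ around $x_i$. Condition {\bf N1} holds, and
\[
M\asymp\eps^{-\alpha}h^{1-d}=h^{-(d+\gamma-1)}=h^{-d_*}.
\]

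Choose a constant $m$ with $2a_{k+m}\le\eps/4$. On the level-$(k+m)$ cube at the lowest corner of $P$, we have $-\eps<f_0(x_i,\cdot)\le0$ and $\chi_P=1$. That cube has measure $\gtrsim\eps^\alpha$, which proves {\bf N2}. An arm whose score rises lies in the ball and has phase $1+w_P+\cO(a_k)$. So {\bf N3} follows from \eqref{eq:sep}.

It remains to check {\bf A2} for $f_i$. On the pairs that have changed, the phase difference is close to $\pm1$, so the derivative of the sine is bounded away from zero. There are three cases.
\begin{enumerate}
\item \emph{The arm $x$ lies in the ball.} Where $\chi_P\in\{0,1\}$, the bound \eqref{eq:shift} applies. At every other $y$, some coordinate $y_l$ lies in one of its two middle thirds. There $|\partial_{y_l}f_0|\gtrsim a_k/g_k$, while the perturbation has derivative $\cO(\kappa a_k/g_k)$. Both implied constants are independent of $\kappa$. For small $\kappa$, the function $f_i$ is thus monotone in $y_l$ on each middle third, with slope $\gtrsim a_k/g_k$. The points of this kind with $|f_i|\le\eta$ have measure
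\[
\lesssim2^{-k(d-1)}g_k\min\{1,\eta/a_k\}\lesssim a_k^\alpha\min\{1,\eta/a_k\}\le\eta^\alpha.
\]
\item \emph{The arm $x$ lies in the support of $\chi_P$.} Its preferences have changed only against the ball. There $|\partial_{y_1}f_0|\gtrsim1$, while the perturbation has derivative $\cO(\eps/h)$, which tends to zero because $\beta>1$. So the ball contributes measure $\cO(\eta)$.
\item \emph{Any other arm} has the same preferences as under $f_0$.
\end{enumerate}
This proves {\bf N4} and completes the proof of Proposition~\ref{prop:needles}. \qed

\end{document}
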